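# Hardness of Trajectory Alignment: a Direct Reduction from Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymizing a group of trajectories by generalization requires an alignment of their points. Nergiz, Atzori, Saygın and Güç showed that minimizing the log cost of such an alignment is NP-hard. We give a short proof by a single reduction from vertex cover. One construction serves all nonnegative rational space and time weights that are not both zero, and it uses only atomic trajectories. The domain is part of the input, and coordinates are written in binary. When the space weight is positive, a variant needs only polynomially bounded coordinates.

**Keywords.** Spatio-temporal data, k-anonymity, alignment, NP-hardness

## 1 Introduction

A location trace can identify its owner even after all names are removed. The $k$-anonymity standard [8] responds by making each released record identical to at least $k-1$ others. Nergiz et al. [7] achieve this for trajectories by linking points across a group, replacing linked points with their bounding box, and suppressing the rest. They measure the loss by a *log cost*, with a weight $w_s$ for space and a weight $w_t$ for time. Their Theorem 10 states that finding the best links is NP-hard, and its proof asserts this for any fixed weights.

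That proof has three stages. It invokes the hardness of the longest common subsequence (LCS) problem for binary strings. It then translates strings into trajectories for $w_s=1$, $w_t=0$. Finally, it outlines how to treat other weights by enlarging the spatial domain until the time cost is negligible. The last stage needs $w_s>0$.

In this paper, we replace the three stages with one reduction, based on two observations.

- If every point has equal time, $x$ and $y$ coordinates, the weights enter the cost only through the common factor $2w_s+w_t$.
- If a trajectory has one point more than there are links, its only choice is which point to drop. This choice can select an endpoint of an edge.

The proof covers all nonnegative rational weights other than $w_s=w_t=0$, where every alignment is free. In particular, it covers the time-only case $w_s=0$. The only result we assume is the NP-hardness of vertex cover.

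**Outline of the paper.** Section 2 reviews related work, and Section 3 states the problem. Section 4 contains the whole proof. Section 5, which the main theorem does not need, treats small domains. Section 6 concludes.

## 2 Related Work

### 2.1 Trajectory Anonymization

The model, the cost and the hardness theorem are due to [7]. Gramaglia et al. [3] optimize a different form of generalization by dynamic programming. Their model has no suppression within a merge, uses another cost, and requires the boxes to be disjoint in time. In [7], and hence here, boxes may overlap in time.

### 2.2 Hardness of Sequence Problems

Maier [5] proved that binary LCS is NP-hard. Blin et al. [1, Proposition 1] gave a much shorter reduction from independent set, and Buzzega et al. [2] use a similar one for hypergraphs. Substituting [1] for [5] gives the shortest earlier proof of the theorem that we know. It shortens the first stage above and leaves the other two in place.

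We borrow the general layout of these reductions: a template represents the vertices, and each edge gets a sequence that departs from the template at its two endpoints. Strings with just two marked symbols also appear in Middendorf's work on supersequences [6]. What we add is a realization of this layout by time stamps alone. Each edge sequence loses exactly one entry, so no analysis of general subsequences is needed.

## 3 Problem Formulation

### 3.1 Preliminaries and Notation

We use the model of [7]. A *point* is a box $t\times x\times y$ whose sides are intervals with integer endpoints and positive lengths $|t|,|x|,|y|$. A *trajectory* is a sequence of points with increasing start times. It is *atomic* if all its points are unit cubes. The points lie in a *domain*, a box of spatial area $S$ and duration $T$. Numbers are written in binary, and logarithms are to base 2.

**Definition 1** (*Point Link and Matching*)**.** A link consists of one point from each trajectory. A matching is a sequence of links along which the start times of each trajectory's points strictly increase.

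Thus a matching with $\ell$ links keeps a subsequence of $\ell$ points from each trajectory, and link $i$ collects the $i$th kept points. All other points are *suppressed*.

### 3.2 Problem Definition

A point in a link with bounding box $t\times x\times y$ is charged
$$w_s(\log|x|+\log|y|)+w_t\log|t|.$$
A suppressed point is charged $w_s\log S+w_t\log T$. The *log cost* of a matching is the sum of all charges. This is Equation 1 of [7], summed over the trajectories.

**Definition 2** (*Decision Trajectory Alignment, DTA*)**.** Given a domain, a set of more than two trajectories in it, and a number $c$, is there a matching of log cost at most $c$?

As in the proof of [7, Theorem 10], the reduction chooses the domain.

## 4 Hardness of Trajectory Alignment

We reduce from the following problem, which is NP-complete [4].

**Definition 3** (*Vertex Cover Problem*)**.** Given a graph $G$ with vertices $1,\dots,n$ and edge set $E\neq\emptyset$, and an integer $0\le K\le n$, is there a set of at most $K$ vertices that meets every edge?

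### 4.1 Construction

Set
$$m=2n-1,\qquad D=2^{n+1},\qquad T=D^{2n},$$
and take the domain $[0,T]^3$. An integer $z$ stands for the point $[z,z+1]^3$, so an increasing list of integers is an atomic trajectory. The *template* has a pair of entries for each vertex:
$$(z_1,\dots,z_{m+1})=(D,\,D+1,\ \ 2D,\,2D+1,\ \ \dots,\ \ nD,\,nD+1).$$
The instance has $r=|E|+2$ trajectories.

- There are two *guides*, $(z_1,\dots,z_m)$ and $(z_2,\dots,z_{m+1})$.
- For each edge $\{u,v\}$ with $u<v$, there is a copy of the template with two *moved* entries. Entry $2u-1$ is lowered to $(u-1)D+2$, and entry $2v$ is raised to $(v+1)D-1$.

Every list is strictly increasing. All points lie in the domain, since $(n+1)D\le D^2\le T$.

The *width* $W$ of a link is its largest entry minus its smallest entry, plus one. Its bounding box is a cube of side $W$. With $\lambda=2w_s+w_t$, each of its $r$ points is therefore charged $\lambda\log W$. Each suppressed point is charged $\lambda\log T$.

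A guide has $m$ points, so a matching has $\ell\le m$ links, and it suppresses $r(m-\ell)+|E|$ points. If the widths are $W_1,\dots,W_\ell$, its log cost is
$$\lambda\,\bigl(r\log P+|E|\log T\bigr),\qquad\text{where } P=W_1\cdots W_\ell\cdot T^{\,m-\ell}.\tag{1}$$

**Example 4.** For the path with edges $\{1,2\}$ and $\{2,3\}$, we have $D=16$. The table shows the matching that represents the cover $\{2\}$, with moved entries in bold. Links 1, 3 and 5 correspond to the three vertices, and only link 3 has been widened.

| | link 1 | link 2 | link 3 | link 4 | link 5 | suppressed |
|---|---|---|---|---|---|---|
| first guide | 16 | 17 | 32 | 33 | 48 | |
| second guide | 17 | 32 | 33 | 48 | 49 | |
| edge $\{1,2\}$ | 17 | 32 | **47** | 48 | 49 | **2** |
| edge $\{2,3\}$ | 16 | 17 | **18** | 33 | 48 | **63** |
| width | 2 | 16 | 30 | 16 | 2 | |

### 4.2 Correctness

**Lemma 5.** *$G$ has a vertex cover of size at most $K$ if and only if some matching has $P\le D^{n+K}/2$.*

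*Proof.* (*Only if*) Let $C$ be such a cover. We form $m$ links by dropping one entry from the list of each edge $\{u,v\}$, $u<v$.

- If $u\in C$, drop the raised entry. The lowered entry then lands in link $2u-1$.
- Otherwise $v\in C$, and we drop the lowered entry. The raised entry then lands in link $2v-1$.

Every unmoved entry in link $i$ is $z_i$ or $z_{i+1}$. So the $n-1$ even links have width $D$, and link $2a-1$ has width 2 for each vertex $a\notin C$. For $a\in C$, the entries of link $2a-1$ lie between $(a-1)D+2$ and $(a+1)D-1$, so its width is at most $2D$. Hence
$$P\le D^{n-1}\,2^{n-|C|}\,(2D)^{|C|}=2^nD^{n-1+|C|}\le D^{n+K}/2 .$$

(*If*) Take a matching with $P<D^{n+K}$. Then $P<T$, so it has $m$ links by (1). Both guides are fully used, and link $i$ contains $z_i$ and $z_{i+1}$. In particular, the $n-1$ even links have width at least $D$.

Let $C$ be the set of vertices $a$ for which link $2a-1$ has width at least $D$. Then $D^{n-1+|C|}\le P<D^{n+K}$, so $|C|\le K$.

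The list of an edge $\{u,v\}$, $u<v$, loses exactly one entry.

- If that entry comes after position $2u-1$, then link $2u-1$ contains the lowered entry $(u-1)D+2$. It also contains $z_{2u}=uD+1$, so $u\in C$.
- Otherwise it comes before position $2v$, and link $2v-1$ contains the raised entry $(v+1)D-1$. It also contains $z_{2v-1}=vD$, so $v\in C$.

Thus $C$ is a vertex cover. □

**Theorem 6.** *For all fixed rational weights $w_s,w_t\ge0$ that are not both zero, DTA is NP-hard, even for atomic trajectories.*

*Proof.* Use the construction above with
$$c=\lambda\,\bigl(r\log(D^{n+K}/2)+|E|\log T\bigr).$$
Both logarithms are integers, and every coordinate has $O(n^2)$ bits. The instance can therefore be written down in polynomial time. Since $\lambda>0$, Equation 1 and Lemma 5 show that a matching of log cost at most $c$ exists exactly when $G$ has a vertex cover of size at most $K$. □

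The theorem also holds if the domain must be the bounding box of the data. Add the trajectory $(0,z_1,\dots,z_{m+1},T-1)$, and let it contribute $z_i$ to link $i$ in the first half of Lemma 5. The second half is unchanged. In (1) and in $c$, both $r$ and $|E|$ are replaced by $|E|+3$.

## 5 Extension to Small Domains

The domain in Section 4 is exponentially large, as is the one required by the outline in [7] when $w_t>0$. For $w_t=0$, however, the reduction in [7] uses only small numbers. The same device of dropping one point recovers this feature and extends it to every $w_s>0$.

**Theorem 7.** *For all fixed rational weights $w_s>0$ and $w_t\ge0$, DTA is NP-hard for atomic trajectories in a domain whose side lengths are polynomial in the number of points.*

*Proof.* Let *cell* $j$ be the square $[j,j+1]^2$, and let *time* $j$ be the interval $[j,j+1]$. Take the spatial domain $[0,3n]^2$ and the time domain $[0,T]$, where now $T=3(n^2+1)$. There are again $r=|E|+2$ trajectories.

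- The first guide is in cell $0$ at times $1,\dots,n$.
- The second guide is in cell $n-1$ at times $n^2+1,\dots,n^2+n$.
- The trajectory of an edge $\{u,v\}$, $u<v$, has points at times $1,\dots,n+1$. Points $u$ and $v+1$ are in cell $n$, and the others are in cell $0$.

Spatially, each link spans a square of side $n$ or $n+1$. For a matching with $\ell\le n$ links, let $P_s$ be the product of these sides times $(3n)^{n-\ell}$. Let $P_t$ be the product of the links' durations times $T^{n-\ell}$. Counting as in (1), the log cost is
$$2w_s\bigl(r\log P_s+|E|\log(3n)\bigr)+w_t\bigl(r\log P_t+|E|\log T\bigr).$$

Suppose $\ell=n$. Every link has duration $n^2+1$, so $P_t=(n^2+1)^n$. Each edge trajectory drops one point. If that point comes after point $u$, then link $u$ has side $n+1$, and otherwise link $v$ does. The links of side $n+1$ thus index a vertex cover. Conversely, an edge trajectory widens only link $u$ if it drops point $v+1$, and only link $v$ if it drops point $u$. So the least value of $P_s$ is $n^n(1+1/n)^{\tau}$, where $\tau$ is the minimum size of a vertex cover.

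Suppose $\ell<n$. Every link has side at least $n$ and duration at least $n^2-n+2\ge(n^2+1)/(1+1/n)$. Since $(1+1/n)^n<3$, we get $P_s\ge3n^n>(n+1)^n$ and $P_t>(n^2+1)^n$. Such a matching is not optimal.

The minimum log cost is therefore $c_0+2rw_s\,\tau\log(1+1/n)$, where $c_0$ is an explicit expression in $n$, $|E|$ and the weights. Evaluating the logarithms to $O(\log n)$ bits yields a rational $c$ strictly between the values for $\tau=K$ and $\tau=K+1$. This completes the reduction. □

## 6 Conclusions and Future Work

We have derived the NP-hardness of trajectory alignment directly from vertex cover, with one construction for all nonnegative rational weights that are not both zero. For $w_s>0$, polynomially bounded coordinates suffice.

The reduction in [7] still gives the smaller spatial grid, of size $2\times2$, when $w_t=0$. We leave open whether the time-only case remains hard for atomic trajectories with polynomially bounded time stamps.
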